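# Deterministic Dynamic Nearest Neighbor Search with Worst-Case Bounds along the Hashing Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic data structure for $c$-approximate nearest neighbor search in $d$-dimensional Hamming space which supports insertions and deletions. Fix $c>1$ and $\rho_q,\rho_u\ge0$ with $c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}>\sqrt{2c-1}$. For a database of at most $n$ points, the query time is $n^{\rho_q}$, the update time is $n^{\rho_u}$ and the space is $n^{1+\rho_u}$. These bounds hold in the worst case, up to a factor $\mathrm{poly}(d,\log n)$ whose degree depends on the fixed parameters. The boundary of this region is the optimal trade-off for randomized hashing. Either exponent may be zero, so either queries or updates can take $\mathrm{poly}(d,\log n)$ time. This improves Indyk's static $(3+\epsilon)$-approximate structure. The results extend to the $l_1$ and $l_2$ norms for points with bounded integer coordinates.

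## 1 Introduction

In the $c$-nearest neighbor problem ($c$-NNS) we store a set of $n$ points. Given a query, we must find a stored point at most $c$ times further from it than the closest one. In high dimensions almost all efficient solutions are randomized, and their guarantees usually assume that the input is independent of the random bits. This assumption can fail when earlier answers determine which points are inserted, deleted or queried next, as they do in clustering algorithms. A deterministic structure with worst-case bounds needs no such assumption.

**Our results.** Indyk [16, Theorem 1] gave a static deterministic structure for $(3+\epsilon)$-NNS in Hamming space, with query time $\mathrm{poly}(d,\log n,1/\epsilon)$ and space $\mathrm{poly}(d,1/\epsilon)n^{O(1/\epsilon^6)}$. He asked whether the factor can be lowered to $1+\epsilon$, as in the Monte Carlo structures of [17, 20]. The survey [7] lists his construction as the only deterministic one with polynomial size and constant approximation. Krauthgamer, Petruschka and Petruschka [19] recently obtained space about $n^{1+\epsilon}$ with approximation $O(\epsilon^{-2}\log\log n)$. Alman, Chan and Williams [3] gave a deterministic subquadratic $(1+\epsilon)$-approximation for the offline problem.

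Much more is known with randomization. Andoni, Laarhoven, Razenshteyn and Waingarten [9], extending [10], achieve query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ (for $d=n^{o(1)}$) whenever

$$c\sqrt{\rho_q}+(c-1)\sqrt{\rho_u}>\sqrt{2c-1},\tag{1}$$

and also in the case of equality. They prove that this trade-off is optimal in a model which captures hashing. Wei [25], following Ahle [1], gave a Las Vegas version. Randomized structures for adaptively chosen inputs appear in [6, 11].

We attain every point of the region (1) deterministically, under insertions and deletions, with worst-case bounds. In particular, for fixed $c>1$ and $\delta>0$, and up to $\mathrm{poly}(d,\log n)$ factors, we obtain:

- query time $O(1)$, update time $n^{(2c-1)/(c-1)^2+\delta}$ and space $n^{(c/(c-1))^2+\delta}$;
- update time $O(1)$, space $n$ and query time $n^{(2c-1)/c^2+\delta}$, which is sublinear in $n$ for every $c>1$ when $\delta$ is small;
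- query and update time $n^{1/(2c-1)+\delta}$.

The first item answers Indyk's question. For $c=3$ it uses space $n^{2.26}\mathrm{poly}(d)$, and for $c>2+\sqrt2$ its update time can be made sublinear in $n$. We know of no earlier deterministic structure for this problem with constant approximation and sublinear query and update times in high dimensions.

The degrees of the polynomials depend on $c,\rho_q,\rho_u$, so the bounds are most useful for $d=n^{o(1)}$. When $\rho_u\ge1$ we make the degree in $d$ an absolute constant. This covers the first item for all $c\le2+\sqrt2$.

**Our techniques.** As in [16], we project the points on short blocks of coordinates, so that all projected queries can be tabulated. We add three ingredients.

The first is a way to form buckets inside a block. We reweight the points in many small steps, and before each step we map them conformally to a sphere so that their center of mass is near the origin. On average the data then behaves like a random instance. Conformal centering is classical [15, 13], and we compute it by a reweighting iteration of the kind used in robust statistics [18]. The reweighting resembles stochastic localization [14], and trees of filters are used in [9, 2].

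The second deals with points which are far from the query but look close to it on a block. These cause the factor 3 in [16]. We modify the projected query until few such points remain, while nearly preserving its average inner product with every data point. The procedure is of perceptron type and is related to terminal embeddings [12].

The third, needed only for $\rho_u=0$, splits the data into pieces whose average distance to a query is insensitive to deletions. It combines the cluster removal of [10] with the rapidly growing scales of strong regularity [5]. A different regularity lemma is applied to proximity problems in [8].

## 2 Preliminaries

**Notation:** Input points lie in $\{0,\dots,\Delta\}^d$, and $\mathrm{dist}(p,q)$ denotes either $\|p-q\|_1$ or $\|p-q\|_2^2$. Hamming space is the case $\Delta=1$. Inner products and norms without a subscript are normalized: $\langle x,y\rangle=\frac1k\sum_jx_jy_j$ in $\mathbb R^k$, so $[0,1]^k$ has diameter 1.

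We use a RAM with words of $\Theta(\log(nd\Delta))$ bits, and $O^*(\cdot)$ hides a factor $(d\log(n\Delta))^{O(1)}$. Stored points carry identifiers and may coincide. A point is *live* if it has not been deleted.

**Definition 1 (Dynamic $c$-NNS)** *Given a bound $n\ge2$, maintain a set $P$ of at most $n$ points under insertions and deletions. On a query $q$, if $P\ne\emptyset$, return $p\in P$ with $\mathrm{dist}(q,p)\le c\min_{p'\in P}\mathrm{dist}(q,p')$.*

**Definition 2 ($(r,R)$-gap problem)** *On a query $q$, return either nothing or a live point $p'$ with $\|q-p'\|^2<R$. A point must be returned if some live $p$ has $\|q-p\|^2\le r$.*

We use explicit sample spaces of polynomial size for pairwise and 4-wise independent variables [4]. We also use $\beta$-biased spaces [21]. These are explicit multisets of $\mathrm{poly}(l/\beta)$ vectors in $\{0,1\}^l$ on which every nonzero parity is odd with probability in $[(1-\beta)/2,(1+\beta)/2]$.

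The next fact is a form of the method of conditional expectations [24].

**Fact 1** *Let items $e$ have weights $\omega_e\ge0$ with sum $\Omega$, and let $0<\gamma\le1$. In each of $N$ rounds we are given finitely many choices $g$ and numbers $\xi_e(g)\in[-1,1]$, whose average over $g$ is zero for each $e$. These may depend on earlier rounds. Always pick the choice minimizing*

$$\Psi=\sum_e\omega_e\Big[\prod(1+\gamma\xi_e/2)+\prod(1-\gamma\xi_e/2)\Big],$$

*where the products range over the rounds so far. Then at any time the items with $|\sum\xi_e|>\gamma N$ have total weight at most $2\Omega \exp(-\gamma^2N/4)$.*

Indeed, $\Psi$ starts at $2\Omega$ and never increases. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, each such item contributes at least $\omega_e\exp(\gamma^2N/4)$.

A searching problem is *decomposable* if an answer for a union is obtained at once from answers for its parts. The gap problem is decomposable, so by the following fact it suffices to handle deletions. All time bounds from now on are worst-case.

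**Fact 2 ([23, 22])** *Suppose that, for a decomposable problem, any $m=O(n)$ points can be preprocessed in time and space $mT$ so that a deletion takes time $T$ and a query takes time $Q$. Then up to $n$ points can be maintained deterministically under insertions and deletions with space $O^*(nT)$, update time $O^*(T)$ and query time $O(Q\log n)$. The hidden factors have absolute constant degree.*

**Fact 3 (Global rebuilding [22])** *Suppose that a structure for any subset of $m$ given points can be built in time and space $T\ge m$, and stays correct for $\tau$ deletions, each taking time $U$. Then any number of deletions can be supported in time $O(U+T/(\tau+1))$ each, with space $O(T)$ and the same query time.*

For $\tau<4$, rebuild after every deletion. Otherwise use phases of $2\lfloor\tau/4\rfloor$ deletions. In the first half of a phase, build a new copy on the points which were live at its start. In the second half, replay the deletions of the phase at double speed. The copy then serves for the next phase.

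Finally, an *averaging tree* for a set $S$ is a balanced binary tree with leaves $S$. Each node stores the number of live points below it and their sums $\sum p$ and $\sum\|p\|^2$. These determine their average squared distance to any $q$. By always moving to the nonempty child with the smaller average, we find a live point whose squared distance to $q$ is at most the live average. This search and a deletion both take time $O^*(1)$.

Until the statement of Theorem 1, $c>1$ and $\rho_q,\rho_u\ge0$ are fixed rationals satisfying (1).

## 3 Bucketing for an explicit set of queries

In this section all possible queries are given in advance. Fix constants $\epsilon\in(0,1)$, rational, and $C_1$, and let $K$ be a large integer. The input consists of finite sets $X\subset[0,1]^k$ and $Y\subset\mathbb R^k$, treated as disjoint, and positive weights $\pi_x$ on $X$ with sum at most 1. It is rational and has at most $K^{C_1}$ bits.

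**Definition 3** *A pair $(x,y)\in X\times Y$ is* isolated *if*

$$\pi\{x'\in X:\|x'-y\|^2<c\|x-y\|^2+\epsilon\}\le K^{-2}.\tag{2}$$

*A $K$-bucketing is a family of subsets of $X$, called buckets, together with a list of buckets for each $y\in Y$, such that:*

- *each bucket has weight at most $1/K$;*
- *each $x$ is in $O(K^{\rho_u}\log^2K)$ buckets, and each list has length $O(K^{\rho_q}\log^2K)$;*
- *if $(x,y)$ is isolated, some bucket on the list of $y$ contains $x$.*

We construct one in four steps:

1. Show how to center a distribution on $X$.
2. Build a tree of distributions, with a set of small weight at each node.
3. Show that a random walk finds a suitable node for each isolated pair.
4. Select the buckets from these nodes.

Let $\alpha=1-1/c$. Condition (1) says that $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}>\sqrt{1-\alpha^2}$. Rescaling $(\sqrt{\rho_q},\sqrt{\rho_u})$, and perturbing it if both entries are positive, gives rationals $a,b\ge0$ such that

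$$a+\alpha b=1,\qquad a=0\ \text{ or }\ a^2(1-\alpha^2)<\rho_q,\qquad b=0\ \text{ or }\ b^2(1-\alpha^2)<\rho_u.\tag{3}$$

We choose a small rational constant $\eta>0$, then a small rational constant $0<h\le\eta^4$, and then assume that $K$ is large enough. Constants in $O(\cdot)$ terms involving $\eta$ do not depend on $\eta$, $h$ or $K$.

Record the isolated pairs, and remove from $X$ the points which belong to none. By (2), each remaining point has weight at most $K^{-2}$. If now $\pi(X)\le1/K$, one bucket suffices, so assume otherwise.

**Centering.** Let $w\le2K\pi$ be a probability distribution on $X$. We want unit vectors $\phi(u)$ for $u\in X\cup Y$, and numbers $0\le\lambda_x\le O(1)$ with $\sum_xw_x\lambda_x\le1$, such that

$$\Big\|\sum_xw_x\phi(x)\Big\|_2\le\eta,\qquad \phi(x)\cdot\phi(y)\ge1-\lambda_x/c-O(\eta)\quad\text{for isolated }(x,y).\tag{4}$$

Put $\kappa=\alpha\epsilon/2$, and call a distribution $\nu$ on $X$ *spread* if $\nu\le(2K/\kappa)\pi$. If $\nu$ has mean $o$ and variance $V$, write

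$$M(u)=\sum_x\nu_x\|u-x\|^2=\|u-o\|^2+V.$$

Let $\nu$ be spread and $(x,y)$ isolated. The set in (2) has $\nu$-measure at most $2/(\kappa K)\le\eta$. It contains every $x'$ with $\|x'-x\|^2<2\kappa$, because $\|x'-y\|^2\le c\|x-y\|^2+\|x'-x\|^2/\alpha$. Hence

$$\kappa\le M(x)\le1,\qquad M(y)\ge(1-\eta)c\|x-y\|^2.\tag{5}$$

The first bound holds for all $x\in X$, so $2V=\sum_x\nu_xM(x)\in[\kappa,1]$.

Consider the inverse stereographic projection

$$\phi(u)=\frac{\big(2\sqrt{V/k}\,(u-o),\ \|u-o\|^2-V\big)}{M(u)}\in\mathbb R^{k+1}.$$

Expanding the standard inner product gives

$$1-\phi(u)\cdot\phi(u')=\frac{2V\|u-u'\|^2}{M(u)M(u')}.\tag{6}$$

In particular these are unit vectors. Define

$$Z=\sum_x\frac{w_x}{M(x)}\ge1,\qquad \lambda_x=\frac1{ZM(x)}\le\frac1\kappa,\qquad \nu'_x=\lambda_xw_x.$$

Then $\nu'$ is a spread distribution. Let $M',V'$ be its parameters, and let $\bar\phi=\sum_xw_x\phi(x)$. Averaging (6) under $w$, first in one argument and then in both, yields

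$$1-\bar\phi\cdot\phi(u)=2VZ\,\frac{M'(u)}{M(u)},\qquad 1-\|\bar\phi\|_2^2=4VV'Z^2.$$

For an isolated pair, (6) and the bound (5) for $\nu'$ now give

$$1-\phi(x)\cdot\phi(y)=\lambda_x\frac{\|x-y\|^2}{M'(y)}\big(1-\bar\phi\cdot\phi(y)\big)\le\frac{\lambda_x(1+\|\bar\phi\|_2)}{(1-\eta)c}.$$

Thus (4) holds as soon as $\|\bar\phi\|_2\le\eta$.

Start with $\nu=w$, and replace $\nu$ by $\nu'$ until this happens. By Jensen's inequality, a replacement changes the potential $\sum_xw_x\ln M(x)-\frac12\ln V$ by at most

$$\ln\sum_xw_x\frac{M'(x)}{M(x)}-\frac12\ln\frac{V'}V=\ln(2ZV')-\frac12\ln\frac{V'}V=\frac12\ln(1-\|\bar\phi\|_2^2)\le-\frac{\eta^2}2.$$

The potential is bounded by (5), so the number of replacements is constant. Exact rational arithmetic therefore takes time $K^{O(1)}$. At the end we round each $\lambda_x$ down to a multiple of $\eta$, which preserves (4).

**The tree.** We build a complete binary tree of depth $N=\lceil8ch^{-2}\ln K\rceil$, and put $H=Nh^2$. The children of a node $v$ are $v\sigma$ for $\sigma=\pm1$. Each node has positive scores $W_x(v)$, equal to 1 at the root, with total $T(v)=\sum_x\pi_xW_x(v)$.

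At $v$, sort $X$ by decreasing score, and let $B_v$ be the shortest prefix with $\pi(B_v)\ge1/(2K)$. Then $\pi(B_v)\le1/K$. Lower all scores in $B_v$ to the smallest of them, and call the resulting scores $\tilde W_x$. The distribution $w_x\propto\pi_x\tilde W_x$ satisfies $w\le2K\pi$. Moreover,

$$x\notin B_v\quad\Longrightarrow\quad\tilde W_x=W_x(v)\le2K\,T(v).\tag{7}$$

Center $w$ to obtain $\phi$ and $\lambda$. Let $g$ range over a 4-wise independent family in $\{\pm1\}^{k+1}$. Let $f_u(g)$ be $g\cdot\phi(u)$, truncated to $[-1/\eta,1/\eta]$ and rounded toward zero to a multiple of $\eta$. Put $f_*=\sum_xw_xf_x$. Since $\mathbb E(g\cdot\phi(u))^4\le3$, truncation and rounding change $g\cdot\phi(u)$ by at most $3\eta$ in $L_2$. So for $u,u'\in X\cup Y$,

$$\mathbb E_gf_uf_{u'}=\phi(u)\cdot\phi(u')\pm O(\eta),\qquad\mathbb E_gf_uf_*=\pm O(\eta).\tag{8}$$

We fix one $g$ at $v$ by the rule of Fact 1, the earlier rounds being the ancestors of $v$. The items are the pairs $u,u'\in X\cup Y\cup\{*\}$, with unit weights. We take $\xi=\eta^2(f_uf_{u'}-\mathbb E_gf_uf_{u'})/2$ and $\gamma=\eta^3/2$. If $h$ is small enough in terms of $\eta$ and $C_1$, the bound in Fact 1 is below 1. Therefore, along every path starting at the root and for every such pair,

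$$h^2\Big|\sum(f_uf_{u'}-\mathbb E_gf_uf_{u'})\Big|\le\eta H.\tag{9}$$

The scores of the children are

$$W_x(v\sigma)=\tilde W_x\,(1+h\sigma f_x+h^2\Lambda\lambda_x),\qquad\Lambda=\frac bc+\frac\alpha{1+\alpha}.$$

Consequently

$$T(v\sigma)\le T(v)\exp(h\sigma f_*+h^2\Lambda).\tag{10}$$

The tree has $K^{O(1)}$ nodes and the scores have $O(\log K)$ bits, so it is built in time $K^{O(1)}$.

**Random walks.** A walk with *bias* $\beta$ starts at the root and moves from $v$ to $v\sigma$ with probability $(1+h\sigma\beta(v))/2$. Let $\mu_x(v)$, $\mu_y(v)$ and $\mu_{xy}(v)$ be the probabilities of reaching $v$ for the respective biases

$$f_x,\qquad(b+\alpha a)f_y,\qquad\zeta=af_x+bf_y.$$

All transition probabilities are at least $1/4$. Call $v$ *good* for $(x,y)$ if

$$x\in B_v,\qquad\mu_{xy}(v)\le K^{\rho_u}\mu_x(v),\qquad\mu_{xy}(v)\le K^{\rho_q}\mu_y(v).$$

We show that for an isolated pair, the walk $v_0,\dots,v_N$ with bias $\zeta$ meets a good node with probability at least $1/2$.

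Let $I^x_t=\ln(\mu_{xy}(v_t)/\mu_x(v_t))$, and define $I^y_t$ likewise. Let $G_t$ be the sum, over the first $t$ steps, of

$$\ln(1+h\sigma f_x+h^2\Lambda\lambda_x)-h\sigma f_*-h^2\Lambda.$$

By (7) and (10),

$$x\notin B_{v_0}\cup\dots\cup B_{v_t}\quad\Longrightarrow\quad G_t\le\ln(2K).\tag{11}$$

Expand the logarithms to second order, and use $\mathbb E\sigma=h\zeta$ and $a+\alpha b=1$. Up to an error $O(h^3/\eta^3)=O(\eta h^2)$, the conditional means of the increments of $G$, $I^x$ and $I^y$ are $h^2$ times

$$\zeta f_x-\tfrac12f_x^2-\zeta f_*+\Lambda(\lambda_x-1),\qquad\tfrac12b^2(f_y-\alpha f_x)^2,\qquad\tfrac12a^2(f_x-\alpha f_y)^2.$$

Each increment is $O(h/\eta)$. By Kolmogorov's maximal inequality for martingales, all three processes stay within $\eta H$ of the sums of their conditional means, except with probability $O(1/(\eta^4H))\le1/2$. Assume that they do.

Let $s=\phi(x)\cdot\phi(y)$ at the current node. By (8) and (9), at a total cost of $O(\eta H)$ we may replace the three expressions by

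$$a+bs-\tfrac12+\Lambda(\lambda_x-1),\qquad\tfrac12b^2(1+\alpha^2-2\alpha s),\qquad\tfrac12a^2(1+\alpha^2-2\alpha s).$$

By (4), $s\ge\alpha-(1-\alpha)(\lambda_x-1)-O(\eta)$. Our choice of $\Lambda$ makes all three resulting bounds proportional to one quantity,

$$\vartheta=\frac12+\frac{\alpha(\lambda_x-1)}{1+\alpha}\ \ge\ \frac{1-\alpha}{2(1+\alpha)}\ \ge\ \frac1{4c}.$$

Namely, if $\Theta_t$ is the sum of $h^2\vartheta$ over the first $t$ steps, then

$$\begin{aligned}G_t&\ge\Theta_t-O(\eta H),\\ I^x_t&\le b^2(1-\alpha^2)\Theta_t+O(\eta H),\\ I^y_t&\le a^2(1-\alpha^2)\Theta_t+O(\eta H).\end{aligned}$$

Since $\Theta_N\ge2\ln K$, (11) shows that there is a first $t\le N$ with $x\in B_{v_t}$. Either $t=0$, or (11) applies at time $t-1$. In both cases $\Theta_t\le(1+O(\eta))\ln K$.

For small $\eta$, (3) now gives $I^x_t\le\rho_u\ln K$ if $b>0$, and $I^y_t\le\rho_q\ln K$ if $a>0$. If $b=0$ then $I^x_t=0$ exactly, and if $a=0$ then $I^y_t=0$ exactly. Thus $v_t$ is good.

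**Selecting the buckets.** A *candidate* is a pair $e=(v,\beta)$ with $\beta\in\{1,\frac12,\frac14,\dots,4^{-N}\}$, and its *value* is $\beta$. Write $x\in e$ if $x\in B_v$ and $K^{\rho_u}\mu_x(v)\ge\beta$. Write $y\in e$ if $K^{\rho_q}\mu_y(v)\ge\beta$.

If $v$ is good for $(x,y)$, the candidate with $\beta\le\mu_{xy}(v)<2\beta$ contains both points. So the candidates containing an isolated pair have total value at least $1/4$. Since $\sum_v\mu_x(v)=N+1$, those containing a given $x$ have total value at most $2(N+1)K^{\rho_u}$. The same holds for $y$, with $\rho_q$.

Consider the multilinear function

$$\sum_{(x,y)\text{ isolated}}\ \prod_{e\ni x,y}(1-u_e)+2^{-L_u}\sum_x\prod_{e\ni x}(1+u_e)+2^{-L_q}\sum_y\prod_{e\ni y}(1+u_e).$$

Set $u_e=\min(1,\beta\lceil4\ln(4|X||Y|)\rceil)$. For suitable integers $L_u=O(K^{\rho_u}\log^2K)$ and $L_q=O(K^{\rho_q}\log^2K)$, each of the three terms is at most $1/4$. Move the variables to 0 or 1, one at a time, without increasing the function.

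The final value is below 1. Hence the candidates with $u_e=1$ cover all isolated pairs, and contain each $x$ at most $L_u$ times and each $y$ at most $L_q$ times. Each of them gives a bucket $\{x:x\in e\}\subseteq B_v$, which we put on the list of every $y\in e$. This proves:

**Lemma 1** *For fixed $c,\rho_q,\rho_u,\epsilon,C_1$ and all large enough $K$, a $K$-bucketing can be computed deterministically in time $K^{O(1)}$.*

## 4 Deterministic dimensionality reduction

To use Lemma 1 we need a small set of possible queries. We obtain it in three steps:

1. Embed the points in a cube, so that the relevant distances are constants.
2. Choose short blocks of coordinates which preserve most inner products between data points.
3. Correct the projections of the query on these blocks.

The first two steps adapt the hashing, coding and divide-and-conquer steps of [16].

**Embedding.** Fix $c'>c$ and a large integer constant $A$. Given an integer $t\ge1$, we want a map $\psi_t$ which separates $\mathrm{dist}\le t$ from $\mathrm{dist}\ge c't$. We describe one random coordinate, and $\psi_t$ lists its values over the whole sample space.

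For $l_1$, take a prime $M\in(dA^2,2dA^2]$ and a grid of side $At$. Shift it along the axes by pairwise independent uniform elements of $\{iAt/M:0\le i<M\}$. Axis $j$ separates $x$ and $y$ with probability within $1/M$ of $\min(1,|x_j-y_j|/(At))$. Let $\Sigma$ be the sum of these probabilities. By the union bound and the second moment bound, the cells of $x$ and $y$ differ with probability between $\Sigma/(1+\Sigma)$ and $\Sigma$.

The coordinate is the inner product modulo 2 of the binary name of the cell with a vector from a $(1/A)$-biased space. It separates $x$ and $y$ with probability at most $(1+O(1/A))/(2A)$ if $\mathrm{dist}(x,y)\le t$. The probability is at least $(c'-O(1/A))/(2A)$ if $\mathrm{dist}(x,y)\ge c't$.

For squared $l_2$, let $W=\lceil A^2\sqrt t\rceil$ and $u=g\cdot x/W+s$. Here $g$ has 4-wise independent signs, and $s$ is a uniform multiple of $1/A$ in $[0,1)$. Give the integers in the range of $\lfloor u\rfloor$ signs $\sigma(i)$ with $|\mathbb E\sigma(i)\sigma(i')|\le1/2$ for $i\ne i'$, using a $\frac12$-biased space on their binary names. The coordinate is

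$$\tfrac12+\sigma(\lfloor u\rfloor)\min_{i\in\mathbb Z}|u-i|.$$

It is 1-Lipschitz in $u$. So its mean squared difference at $x$ and $y$ is at most $A^{-4}$ when $\mathrm{dist}(x,y)\le t$.

For the lower bound, fix $g$ and put $v=|g\cdot(x-y)|/W$.

- Suppose $v\le A^{-1/2}$. With probability $1-O(A^{-1/2})$ no multiple of $1/2$ lies between the two values of $u$, and then the difference is exactly $v$.
- Suppose $v>A^{-1/2}$. With probability $\Omega(A^{-1/2})$ the smaller value lies below an integer by an amount in $[A^{-1/2}/2,A^{-1/2}]$. The floors then differ, and the mean squared difference over $\sigma$ is at least $1/(8A)$.

In both cases the mean squared difference is at least $(1-O(A^{-1/2}))\min(v^2,A^{-2})$.

If $\mathrm{dist}(x,y)\ge c't$, then $v^2\ge\beta Z^2$, where $\beta=c'/(A^2+1)^2$ and $Z=g\cdot(x-y)/\|x-y\|_2$. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$,

$$\mathbb E\min(\beta Z^2,A^{-2})\ge\mathbb E(\beta Z^2-A^2\beta^2Z^4)\ge(c'-O(A^{-2}))A^{-4}.$$

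Rounding the coordinate to a multiple of $A^{-5}$ changes squared differences by $O(A^{-5})$. For either distance, a large enough $A$ gives the following.

**Lemma 2** *For fixed $c'>c$ there are rational constants $r,R$ with $0<cr<R\le1$, and a fixed finite set $\Gamma\subset[0,1]$ of rationals, with the following property. For each positive integer $t=O(d\Delta^2)$ there is a map $\psi_t$ into $\Gamma^D$ such that*

- *$\mathrm{dist}(x,y)\le t$ implies $\|\psi_t(x)-\psi_t(y)\|^2\le r$;*
- *$\mathrm{dist}(x,y)\ge c't$ implies $\|\psi_t(x)-\psi_t(y)\|^2\ge R$.*

*Both $D$ and the evaluation time are polynomials of absolute constant degree in $d\log(2\Delta)$.*

From now on data points and queries lie in $\Gamma^D$. Fix a constant $\epsilon$, sufficiently small in terms of $c$ and $R-cr$, such that $1/\epsilon$ is an integer and $\Gamma\subset\epsilon\mathbb Z$. Put $\theta=\epsilon^2/8$. The parameter $K$ will exceed a large constant, with $D\log n\le K\le(nD)^{O(1)}$.

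**Choosing the blocks.** Index the coordinates by $\mathbb Z_D$. A tuple $(j_1,\dots,j_k)$ defines a *block system*, with projections

$$p_{|i}=(p_{j_1+i},\dots,p_{j_k+i}),\qquad i\in\mathbb Z_D.$$

For all vectors $p,p'$, the average of $\langle p_{|i},p'_{|i}\rangle$ over $i$ is exactly $\langle p,p'\rangle$.

Suppose we have $m'\le m$ points. We choose $j_1,\dots,j_k$ by Fact 1, with $\gamma=\theta/4$. The items are the triples $(p,p',i)$, of weight $m$ if $p$ and $p'$ have the same identifier and weight 1 otherwise. We use

$$\xi(j)=p_{j+i}p'_{j+i}-p_jp'_j.$$

Call a triple *bad* if $|\langle p_{|i},p'_{|i}\rangle-\langle p_{|0},p'_{|0}\rangle|>\theta/4$. Take $k=O(\log K)$ with $\exp(\gamma^2k/4)\ge8K^4$. The total weight is at most $2mm'D$, so the bad triples weigh at most $mm'/(2K^3)$. Hence at least half of the points $p$ are *typical*, meaning that the bad triples starting with $p$ weigh at most $m/K^3$.

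There is no need to enumerate pairs of points. For each $i$, count the points having each value of $(p_{|0},p_{|i})$, restricted to the positions chosen so far and the position being tried. There are at most $|\Gamma|^{2k}=K^{O(1)}$ values. These counts determine $\Psi$, and at the end they determine the bad weight of each point. The total time is $O^*(m+K^{O(1)})$.

Let $p$ be typical, and let $z$ be the mean of at least $m/K^2$ of the points. For every $i$,

$$|\langle p_{|i},z_{|i}\rangle-\langle p_{|0},z_{|0}\rangle|\le\theta/4+1/K\le\theta/2.$$

Averaging over $i$ shows that each $\langle p_{|i},z_{|i}\rangle$ is within $\theta$ of $\langle p,z\rangle$. No triple $(p,p,i)$ is bad, so in the same way each $\|p_{|i}\|^2$ is within $\theta/2$ of $\|p\|^2$.

We split the typical points into parts according to $\lfloor\|p\|^2/\theta\rfloor$. We then repeat the procedure on the other points, until at most $m/K$ remain.

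**Lemma 3** *In time $O^*(m+K^{O(1)})$, any set of at most $m=O(n)$ points can be split into $O(\log K)$ parts. Each part $F$ is either* small*, with at most $m/K$ points, or* large*. A large part has a block system with $k=O(\log K)$ such that:*

*(a) all numbers $\|p\|^2$ and $\|p_{|i}\|^2$, for $p\in F$ and $i\in\mathbb Z_D$, lie in an interval of length $\epsilon$;*

*(b) $|\langle p_{|i},z_{|i}\rangle-\langle p,z\rangle|\le\theta$ for every $i$, every $p$ in the convex hull of $F$, and every mean $z$ of at least $m/K^2$ points of $F$.*

**Correcting the query.** Put

$$C_0=\Big\lceil\frac{\sqrt c+1}{\sqrt c-1}\Big\rceil,\qquad Y=\{y\in(\epsilon\mathbb Z)^k:\|y\|\le C_0\}.$$

This set contains $\Gamma^k$. It has $2^{O(k)}$ elements, since $y/\epsilon$ is an integer vector of $l_1$ norm $O(k)$.

Let $F$ be a set with a block system. Suppose that for each $i$ and $y\in Y$ we have a nonempty set $S_i(y)\subseteq F$, all of the same size, whose mean $z$ we can look up. Assume that for every such $i,z$ and every $p\in F$,

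$$\big|\|p_{|i}\|^2-\|p\|^2\big|\le\epsilon,\qquad|\langle p_{|i},z_{|i}\rangle-\langle p,z\rangle|\le\theta.\tag{12}$$

Given $q$, we maintain vectors $v_i$, initially $q_{|i}$, and the linear function

$$\ell(x)=\frac1D\sum_i\langle v_i,x_{|i}\rangle.$$

Block $i$ is *active* if $\|v_i\|\le C_0$. In that case, let $y_i\in Y$ be $v_i$ with its coordinates rounded toward zero. We repeat the following step as long as possible.

> Find an active $i$ for which the mean $z$ of $S_i(y_i)$ satisfies $\langle v_i,z_{|i}\rangle>\ell(z)+\epsilon$. Subtract $\epsilon z_{|i}$ from $v_i$, and add $(\epsilon/D)z_{|j}$ to every $v_j$, including $v_i$.

A step changes $\sum_j\|v_j\|^2$ by at most

$$2\epsilon\big(\ell(z)-\langle v_i,z_{|i}\rangle\big)+\epsilon^2\Big(\big(1-\tfrac1D\big)^2+\tfrac{D-1}{D^2}\Big)\le-\epsilon^2.$$

This sum starts at $D\|q\|^2\le D$, so there are at most $D/\epsilon^2$ steps. The vectors keep a common denominator of $O(\log(nD))$ bits.

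For $p\in F$, a step changes $\ell(p)$ by $(\epsilon/D)(\langle z,p\rangle-\langle z_{|i},p_{|i}\rangle)$. By (12), we therefore have $|\ell(p)-\langle q,p\rangle|\le\epsilon$ throughout. The same holds on the convex hull of $F$.

Consider the final vectors, and put $t_i=\|v_i\|^2-\|q\|^2$. Their average $\bar t$ is at most 0. If $p\in F$ has $\|q-p\|^2\le r$, then

$$\frac1D\sum_i\big(c\|v_i-p_{|i}\|^2-t_i\big)=(c-1)\bar t+c\big(\|q\|^2-2\ell(p)+\|p\|^2\big)\le cr+2c\epsilon.$$

So some $i$ satisfies

$$c\|v_i-p_{|i}\|^2\le t_i+cr+2c\epsilon.\tag{13}$$

The right side is at most $\|v_i\|^2+1$. Hence $\sqrt c(\|v_i\|-1)\le\|v_i\|+1$, and $i$ is active.

Let $S=S_i(y_i)$ have mean $z$. No further step is possible, so $\langle v_i,z_{|i}\rangle\le\langle q,z\rangle+2\epsilon$. Expanding the squares and using (12), we get

$$\operatorname*{avg}_{p'\in S}\|v_i-p'_{|i}\|^2\ge t_i+\operatorname*{avg}_{p'\in S}\|q-p'\|^2-5\epsilon.$$

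If the last average is at least $R-\epsilon$, then by (13) the left side exceeds $c\|v_i-p_{|i}\|^2$ by at least $R-cr-(2c+6)\epsilon$. Replacing $v_i$ by $y_i$ changes both quantities by $O(\epsilon)$, with a constant depending only on $c$. Our choice of $\epsilon$ gives:

**Lemma 4** *Assume (12). With $O(D^2)$ look-ups and $\mathrm{poly}(D,k)$ further time, the procedure finds $y_i\in Y$ for the active blocks with the following property. Suppose that every $S_i(y_i)$ has average squared distance at least $R-\epsilon$ from $q$. Then for each $p\in F$ with $\|q-p\|^2\le r$, some active $i$ satisfies*

$$\operatorname*{avg}_{p'\in S_i(y_i)}\|y_i-p'_{|i}\|^2\ge c\|y_i-p_{|i}\|^2+\epsilon.$$

## 5 Dynamic algorithm for approximate nearest neighbor

We first give two recursive structures for the gap problem under deletions. Fix $\delta>0$. The first structure loses a factor $n^\delta$ only in space and update time, and the second only in query time.

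In both, a node has a capacity $m$, equal to the number of points it was created with. To *bucket* a set $F$ with parameter $K$ means the following. For every block $i$, apply Lemma 1 to $X=\{p_{|i}:p\in F\}$ and $Y$, where $\pi_x$ is the multiplicity of $x$ divided by $m$. The points projecting into a nonempty bucket form a child, of size at most $m/K$. Each point joins $O^*(K^{\rho_u})$ children, and each pair $(i,y)$ lists $O^*(K^{\rho_q})$ children.

We will use this consequence of Definition 3:

(∗) *Let $p\in F$. Suppose that the $\lceil m/K^2\rceil$ points of $F$ nearest to $y$ on block $i$ have average squared distance at least $c\|y-p_{|i}\|^2+\epsilon$ from $y$ on that block. Then a child listed by $(i,y)$ contains $p$.*

Indeed, fewer than $m/K^2$ points are closer than this threshold, so $(p_{|i},y)$ is isolated.

Each node records where each of its points occurs. A deletion is passed to all averaging trees and children containing the point.

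**Fast queries.** Let $L$ be a large constant, and take $K=O^*(n^{1/L})$ such that $K^L$ exceeds the capacity of the root. A node splits its points by Lemma 3. Small parts become children, and each large part $F$ is bucketed with parameter $K$.

For each $i$ and $y\in Y$, let $S_i(y)$ consist of the $\lceil m/K^2\rceil$ points of $F$ nearest to $y$ on block $i$. We store an averaging tree for this set. We also store its mean, which deletions do not change. Lemma 3 gives (12).

Apart from the children, a node takes time and space $O^*(mK^C)$ to build, and time $O^*(K^C)$ per deletion. The constant $C$ does not depend on $L$.

A query visits all small parts. In each large part it runs Lemma 4 and searches the averaging trees of the sets $S_i(y_i)$. If one of them yields a point at squared distance less than $R$, it returns that point. Otherwise it visits the children listed by the pairs $(i,y_i)$.

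This is correct during the first $m/K^3$ deletions. At most a $1/K\le\epsilon$ fraction of any $S_i(y)$ has then been deleted. If the search of its tree fails, the live average is at least $R$, so the average over the whole set is at least $R-\epsilon$. By Lemma 4 and (∗), every point within squared distance $r$ lies in a visited child.

We apply Fact 3 at every node, keeping its capacity fixed. For capacities $m<K^j$, let $mT_j$ bound the construction time and space. Let $U_j$ and $Q_j$ bound the deletion and query times. Structures with $j=0$ are empty, and

$$\begin{aligned}T_j&=O^*(K^{\rho_u}T_{j-1}+K^C),\\ U_j&=O^*(K^{\rho_u}U_{j-1}+K^C+K^3T_j),\\ Q_j&=O^*(K^{\rho_q}(Q_{j-1}+1)).\end{aligned}$$

Thus $T_L,U_L=O^*(K^{\rho_uL+C+3})$ and $Q_L=O^*(K^{\rho_qL})$. For $L\ge(C+3)/\delta$ these bounds are $O^*(n^{\rho_u+\delta})$ and $O^*(n^{\rho_q})$.

**Fast updates.** Now let $\rho_u=0$. We can no longer afford to rebuild after every $m/K^3$ deletions. Put $J=4/\epsilon^2$ and $E=\lceil2/\delta\rceil$. For a large constant $L$, take a large enough integer $K_0=O^*(n^{1/L})$ with $K_0\ge\max(n^{1/L},D\log n)$. Define

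$$K_j=K_0^{E^j},\qquad K=K_J,\qquad s_j=\lceil m/K_j^2\rceil.$$

A node applies Lemma 3 with parameter $K$, and small parts become children. Each large part $F$ is declared a set of *rank* 0.

A set of rank $j<J$, with initial mean $z_0$, is split as follows. While at least $s_j$ points remain, look for a block $i$ and a vector $u\in\pm\Gamma^k$ such that the $s_j$ remaining points with the largest $\langle u,p_{|i}\rangle$ have a mean $z$ satisfying

$$\langle u,(z-z_0)_{|i}\rangle>\epsilon.$$

Remove these points, as a set of rank $j+1$. When no removal is possible, the remaining points form a *core* of rank $j$.

Each removed set has $\|(z-z_0)_{|i}\|^2>\epsilon^2$. By Lemma 3(b), $\|z-z_0\|^2\ge\epsilon^2-4\theta=\epsilon^2/2$. Consider the quantity

$$\sum_S\frac{|S|}{|F|}\|\mathrm{mean}(S)\|^2\in[0,1],$$

summed over the current partition of $F$. Splitting the sets of rank $j$ raises it by at least $\epsilon^2/2$ times the fraction of points reaching rank $j+1$. These fractions do not increase with $j$, so at most half of $F$ reaches rank $J$.

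We merge the sets of rank $J$ into a new set of rank 0 and repeat, with the same blocks. After $O(\log K)$ repetitions at most $m/K$ points remain, and they become a child. Sets of rank $j\ge1$ have $s_{j-1}$ points, so the node has $O^*(K_j^\delta)$ cores of rank $j$.

Any subset of a core of rank $j$ with at least $s_j$ points has a mean $z$ with $|\langle y,(z-z_0)_{|i}\rangle|\le\epsilon$, for all $i$ and all $y\in\Gamma^k$. Together with Lemma 3(a), this gives:

(∗∗) *For every $i$ and $y\in\Gamma^k$, the averages of $\|y-p_{|i}\|^2$ over any two such subsets differ by at most $5\epsilon$.*

A core with at most $m/K_j$ points becomes a child. A larger core is bucketed with parameter $K_j$ and is given one averaging tree. Lemma 1 applies because $K\le K_j^{E^J}$.

When the live size of a bucketed core drops to $\lfloor m/K_j\rfloor$, we begin replacing it by a single child. We keep a linked list of its live points, and freeze the list at this moment. We build the child from the list during the next $\lfloor m/(4K_j)\rfloor$ deletions from the core, and catch up during as many more. If $m>K^3$, at least $s_j$ points remain live until the replacement is complete.

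A query visits every child which is not a bucket. In each bucketed core it searches the averaging tree, and returns the result if its squared distance is less than $R$. Otherwise it visits the children listed by $(i,q_{|i})$, for all $i$.

To check correctness, suppose that the search fails and that a point $p$ of the core has $\|q-p\|^2\le r$. The live average is at least $R$. Averaging over the blocks, we find $i$ with

$$\operatorname*{avg}_{p'\text{ live}}\|q_{|i}-p'_{|i}\|^2-c\|q_{|i}-p_{|i}\|^2\ge R-cr\ge6\epsilon.$$

By (∗∗), the hypothesis of (∗) holds with parameter $K_j$. So a visited child contains $p$.

To split a set efficiently, we keep its points in lists indexed by $(i,p_{|i})$. A search for $(i,u)$ needs only $z_0$ and the lengths of these lists, and a removal costs $O^*(1)$ per point. There are $K^{O(1)}$ searches. Hence a node, apart from its children, is built in time and space $O^*(m+K^C)$, for a constant $C\ge3$ independent of $L$.

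We stop the recursion at $m\le K^C$, and answer queries there by scanning. The depth is $O(L)$. At each node a point joins $O^*(1)$ children and at most one averaging tree. Induction on the depth gives construction time and space $O^*(m)$, and deletion time $O^*(1)$, including the work on replacements.

Let $Q(m)$ bound the query time for capacities up to $m$. Above the base case,

$$Q(m)\le\sum_{j=0}^JO^*(K_j^{\rho_q+\delta})\big(1+Q(m/K_j)\big).$$

Since the depth is constant, $Q(m)=O^*(K^Cm^{\rho_q+\delta})$. For $L\ge CE^J/\delta$ this is $O^*(n^{\rho_q+2\delta})$.

**From the gap problem to nearest neighbors.** Let $\bar c,\bar\rho_q,\bar\rho_u$ be any target parameters satisfying (1). As the inequality is strict, we can lower $\bar c$ and each positive exponent slightly, to rationals $c,\rho_q,\rho_u$ which still satisfy it. Use the first structure if $\bar\rho_u>0$, and the second otherwise. For small $\delta$ the losses are absorbed by the target exponents. Fact 2 adds insertions.

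Choose a rational $c'\in(c,\bar c)$ and a rational $\beta\in(1,\bar c/c']$. Keep one gap structure on $\psi_t(P)$ for each of the $O(\log(2d\Delta))$ scales $t=\lfloor\beta^j\rfloor\le\beta d\Delta^2$, $j\ge0$. Also keep a balanced search tree for exact matches. A query returns the closest of all the points found.

If the nearest distance is $t^*\ge1$, some scale has $t^*\le t\le\beta t^*$. By Lemma 2, its structure returns a point at distance less than $c't\le\bar ct^*$. We have proved our main result.

**Theorem 1** *Fix $c>1$ and $\rho_q,\rho_u\ge0$ satisfying (1). Dynamic $c$-NNS in Hamming space, or in $\{0,\dots,\Delta\}^d$ under $l_1$, has a deterministic data structure with*

- *worst-case query time $O^*(n^{\rho_q})$,*
- *worst-case insertion and deletion time $O^*(n^{\rho_u})$,*
- *space and preprocessing time $O^*(n^{1+\rho_u})$.*

*Under $l_2$ the same bounds hold with approximation factor $\sqrt c$. The hidden factor is a polynomial in $d\log(n\Delta)$ which depends on $c,\rho_q,\rho_u$.*

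Querying each point before inserting it gives a deterministic $c$-approximate closest pair algorithm for Hamming space and $l_1$, with running time $O^*(n^{1+1/(2c-1)+\delta})$.

**Dependence on the dimension.** When $\rho_u\ge1$ we can afford to examine all pairs of points, and reduce the dimension once before the recursion starts. Lower $c$ slightly as above, keep the exponents, and consider the gap problem for $m$ points.

Choose a block system as in Section 4, but with unit weights on all triples and with $k=O(\log(nD))$ so large that Fact 1 leaves no bad triple. Evaluating $\Psi$ directly takes time $m^2\mathrm{poly}(D,\log n)$, with absolute constant degree. Now (12) holds whenever $z$ is a data point.

For each block, store the projected live points in the structure of Theorem 1 for squared $l_2$ with factor $c$. After scaling and translation, $Y$ lies in an integer grid of side $O(\sqrt k)$. The hidden factors of these structures are therefore polynomials in $\log(nD)$, and so are at most $O(D)(\log n)^{O(1)}$.

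Let $S_i(y)$ be the single point returned by structure $i$ on query $y$, and run Lemma 4 with $F$ the set of live points. The final inequality of the lemma would contradict the approximation guarantee of structure $i$. So if a live point is within squared distance $r$ of $q$, one of the points $S_i(y_i)$ is at squared distance less than $R$, and we return it.

A query makes $O(D^2)$ calls to the block structures, and a deletion makes $D$. The construction time per point is within the required bound, since $m=O(n^{\rho_u})$. Fact 2 and the same choice of scales complete the proof of the following.

**Theorem 2** *If $\rho_u\ge1$, the hidden factor in Theorem 1 can be taken to be $(d\log(2\Delta))^{B}(\log n)^{O(1)}$, where $B$ is an absolute constant.*

## 6 Open problems

The following questions remain:

- Can the degree in $d$ be made an absolute constant when $\rho_u<1$?
- Can the boundary of (1) be attained deterministically with only a $\mathrm{poly}(d,\log n)$ overhead?
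- What is the best deterministic approximation factor when queries and updates must both take $\mathrm{poly}(d,\log n)$ time?
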